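# On-Policy Data at the Optimal Rate under Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive action selection can make a data set match a target policy more closely than independent sampling does. Zhong et al. (2022) proved this for tabular policies: their method, ROS, lowers the KL sampling error from order $1/n$ to order $1/n^2$. They left the rate under function approximation open. We first show that, when states share a parameter, no step-size schedule lets ROS beat $n^{-3/2}$ in general without losing the usual accuracy of the Monte Carlo estimate. We then give a sampler that attains $O_p(1/n^2)$ in episodic tasks with arbitrary state and action spaces and unknown dynamics. For bounded scores, the plain Monte Carlo estimate from its data has the asymptotic variance of the best score control variate. In continuing tasks with mixing time $\tau$, we obtain the same variance reduction with sampling error of order $\tau\log n/n^2$. A matching minimax lower bound holds for every sampler whose Monte Carlo bias decays polynomially.

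## 1 Introduction

Policy evaluation in reinforcement learning calls for data distributed as the evaluation policy would produce them. Running that policy achieves this only on average. An agent can do better by recording which actions are under-represented and favoring them later. With a table of counts, each state can be corrected separately.

Shared parameters make the correction harder. Suppose that a policy takes an action with probability $3/4$ in one state and $1/4$ in another, and that one parameter shifts both logits. If the action has been taken too rarely, a large shift makes the agent take it in both states. Repeated corrections of this kind keep the overall frequency almost exact, but they pull the two conditional frequencies together. The fitted parameter looks perfect while the value estimate is wrong.

Zhong et al. (2022) introduced *Robust On-Policy Sampling* (ROS). Their main result, Theorem 2, says that after $m$ visits to a state the empirical policy is within $O_p(1/m^2)$ of the evaluation policy in KL divergence. It needs finite spaces, one softmax parameter per state-action pair, and an infinite step size. They ask what rate holds when the policy generalizes across states. In view of the example, we study this form of their question: how fast can sampling error vanish under function approximation while policy evaluation stays accurate?

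We answer it with *Martingale On-Policy Sampling* (MOS), which uses two action draws and two gradients per step and no model of the environment. Our results are as follows.

1. Changing the sampler is necessary. In a two-state problem, ROS cannot have both expected sampling error $o(n^{-3/2})$ and mean squared error (MSE) $O(1/n)$ (Proposition 1).
2. In episodic tasks, MOS has sampling error $O_p(1/n^2)$ without the finiteness and tabular assumptions. We also find the exact leading term of its MSE (Theorems 1–3).
3. In continuing tasks, the optimal sampling error has order $\tau\log n/n^2$ (Theorems 4 and 5).

## 2 Related Work

The closest work in reinforcement learning is that of Zhong et al. (2022) and Corrado and Hanna (2026). The latter develop PROPS, a scalable variant of ROS, and extend tabular consistency to finite irreducible chains. We know of no earlier rate guarantee for non-tabular policies in multi-step problems. For Markov chain Monte Carlo, Hu et al. (2026) tilt the target by a running average of scores and prove a central limit theorem at the usual scale.

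The one-step, two-action version of our problem is covariate-adaptive randomization. There, the bias in our opening example is the *shift problem* of Liu et al. (2025). Zhang (2026) avoids it by letting imbalance grow polynomially, and Proposition 1 is a lower-bound counterpart of the trade-off in his Theorem 2.1. Fang and Ma (2026) remove the shift while keeping imbalance bounded. For discrete covariates, Tao and Zhang (2026) obtain bounded imbalance together with the variance of a regression residual. Two devices that we use appear in their proof: allocation probabilities linear in the features make the residual a martingale difference, and an inverse-covariance quadratic form serves as a potential. Densities linear in test functions also drive the online thinning of Dwivedi et al. (2019).

Those results concern independent inputs that the allocation cannot affect. In a Markov decision process (MDP), each action changes later states through unknown dynamics. We handle this by making the density of a whole trajectory linear, using a martingale change of measure in the manner of Doob's $h$-transform. For continuing tasks we add burn-in periods, as switchback experiments do (Hu and Wager, 2022). Our lower bound hides a latent state behind random labels, a technique from rich-observation reinforcement learning (e.g., Sekhari et al., 2021).

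Sampling error can also be corrected after collection, by importance weighting with an estimated sampling distribution (Henmi et al., 2007; Hanna et al., 2021). This projects out the score asymptotically. MOS obtains that variance reduction with unweighted data.

## 3 Preliminaries

This section fixes the setting and the two kinds of error that we bound.

### 3.1 Notation

States and actions lie in standard Borel spaces. The transition kernel, the initial distribution and the reward $r(s,a)\in[-1,1]$ are unknown. The evaluation policy $\pi_e=\pi_{\theta_e}$ belongs to a class of densities $\{\pi_\theta:\theta\in\Theta\subseteq\mathbb R^d\}$. Its *score* is
$$\psi(s,a)=\nabla_\theta\log\pi_\theta(a|s)\big|_{\theta=\theta_e}.$$
We assume the usual identity $\int\psi(s,a)\,\pi_e(da|s)=0$ for every $s$. Vector norms are Euclidean, matrix norms are operator norms, $A^+$ is the pseudoinverse, and $W/\|W\|$ means $0$ when $W=0$.

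### 3.2 Monte Carlo Policy Evaluation

In an *episodic* task, an observation is a trajectory $H$ of $l$ steps, and the state includes the time step. The return is $g(H)=\sum_{t<l}\gamma^t r(S_t,A_t)$ with $\gamma\le1$. The value $v$ is its mean under $\pi_e$, and the Monte Carlo estimate $\mathrm{MC}_n$ is the mean return of the first $n$ episodes.

In a *continuing* task, there is one infinite trajectory and an observation is a state-action pair. Here $v$ is the stationary mean reward under $\pi_e$, and $\mathrm{MC}_n$ is the mean of the first $n$ rewards.

In both cases, $\mathrm{Bias}_n=\mathbf E[\mathrm{MC}_n]-v$ and $\mathrm{MSE}_n=\mathbf E(\mathrm{MC}_n-v)^2$. We write $\nu$ for the on-policy law of one observation, taken to be the stationary law in a continuing task.

### 3.3 Sampling Error

Let $D_n$ contain the state-action pairs of the first $n$ observations. Define
$$W_n=\sum_{(s,a)\in D_n}\psi(s,a),\qquad \mathrm{KL}_n=\sup_{\theta\in\Theta}\frac1n\sum_{(s,a)\in D_n}\log\frac{\pi_\theta(a|s)}{\pi_e(a|s)}.$$
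Up to normalization and the choice of norm, $\mathrm{KL}_n$ and $\|W_n\|/n$ are the two measures of sampling error in Zhong et al. (2022, Appendix D). For the tabular class,
$$\mathrm{KL}_n=\sum_s\frac{m_s}{n}\,D_{\rm KL}\big(\pi_D(\cdot|s)\,\|\,\pi_e(\cdot|s)\big),$$
where $m_s$ counts visits to $s$ and $\pi_D$ is the empirical policy. On-policy sampling gives $\|W_n\|^2$ of order $n$ and, for regular classes, $\mathrm{KL}_n$ of order $1/n$.

## 4 The Cost of Correcting within the Policy Class

ROS acts with parameter $\theta_e$ minus a step size times the average past score. This section shows that no choice of step sizes carries its tabular guarantees over to shared parameters.

Take a one-step MDP with $s$ uniform on $\{-1,1\}$, actions $a\in\{0,1\}$ and reward $r(s,a)=-sa$. Let
$$\pi_\theta(1|s)=\frac{3^se^\theta}{1+3^se^\theta},\qquad \theta_e=0,\qquad\Theta=[-3,3].$$

**Proposition 1.** *Suppose that episode $i$ is run with $\pi_{\theta_i}$, where $\theta_i\in[-\infty,\infty]$ is any randomized function of earlier episodes. Let $U_n=\max_{i\le n}\mathbf E W_i^2$. If $U_n\le n/32$, then*
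$$\mathrm{Bias}_n\ge 2^{-12}/U_n.$$
*Moreover, $\mathrm{KL}_n\ge 2W_n^2/n^2$. Hence $\mathbf E\,\mathrm{KL}_n=o(n^{-3/2})$ forces $n\,\mathrm{MSE}_n\to\infty$, and $\mathbf E\,\mathrm{KL}_n=O(n^{-2})$ forces $\liminf_n\mathrm{Bias}_n>0$.*

*Proof.* See Appendix A. ∎

The bias comes from the curvature of $\theta\mapsto\pi_\theta$. Upward and downward corrections cancel to first order, but their second-order effects add up. We therefore look for a correction that is exactly linear.

## 5 Martingale On-Policy Data Collection

A linear correction to each action probability is not enough, because the probability of a trajectory is a product over steps. MOS divides each correction by the current likelihood ratio, so that this product telescopes.

### 5.1 Martingale On-Policy Sampling

Fix any clipping level $K>0$. The sampler holds a direction $u\in\mathbb R^d$ and a running sum $Z\in\mathbb R^d$.

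> **Paired step at state $s$.**
> 1. Draw $a,a'$ independently from $\pi_e(\cdot|s)$. Set $\Delta=\psi(s,a)-\psi(s,a')$ and $\delta=\Delta\min\{1,2K/\|\Delta\|\}$.
> 2. With probability $\frac12\Big(1+\frac{\langle u,\delta\rangle}{1-\langle u,Z\rangle}\Big)$, exchange $a$ and $a'$, which negates $\Delta$ and $\delta$.
> 3. Execute $a$, discard $a'$, and set $Z\leftarrow Z+\delta$.

> **Algorithm 1 (episodic MOS).** Start with $W=0$. In each episode:
> 1. Set $u=W/(4Kl\|W\|)$ and $Z=0$.
> 2. Take $l$ paired steps.
> 3. Add the scores of the executed actions to $W$.

Discarded actions cost no interaction with the environment. The sampler needs $O(d)$ memory and does not use rewards.

### 5.2 MOS Convergence

We give three results: convergence of the trajectory distribution, the rate of the sampling error, and the resulting MSE. Appendix B contains the proofs.

Let $\mathbf P_e$ be the law of an episode when the exchange probability is replaced by $1/2$, with expectation $\mathbf E_e$. Under this law the executed trajectory is on-policy. Let $Z$ denote the final value of the running sum, and put
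$$\Psi=\sum_{t<l}\psi(S_t,A_t),\qquad \Sigma=\mathbf E_e[\Psi\Psi^\top],\qquad C=\mathbf E_e[\Psi Z^\top].$$
Lemma 4 shows that $C$ is positive semidefinite and has the same range as the Fisher matrix $\Sigma$. Let $\lambda$ be its smallest positive eigenvalue.

**Assumption 1.** *Under $\pi_e$ the scores are square integrable, $\Sigma\ne0$, and $\mathbf E_e\exp(\|\Psi\|/b)\le2$ for some $b>0$.*

This allows singular $\Sigma$. The moment condition holds for bounded scores. It also holds for Gaussian policies whose mean and standard deviation have bounded gradients, with the standard deviation bounded below.

The next assumption is used only to pass from $W_n$ to $\mathrm{KL}_n$. Let $\Lambda_\theta$ be the sum of $\log(\pi_\theta/\pi_e)$ over one observation.

**Assumption 2.** *The set $\Theta$ is compact and convex, and $\Lambda_\theta$ is twice continuously differentiable in $\theta$. The envelope $\sup_\theta\|\nabla^2\Lambda_\theta\|$ is $\nu$-integrable (bounded, in a continuing task). For some $c_0>0$, we have $\nu(\Lambda_\theta)\le-c_0\|\theta-\theta_e\|^2$ on $\Theta$.*

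**Theorem 1.** *Under Assumption 1, the episodes of Algorithm 1 satisfy $\frac1n\sum_{i\le n}F(H_i)\to\nu(F)$ in $L^1$ for every $\nu$-integrable $F$.*

**Theorem 2.** *Let Assumption 1 hold and put $\omega=144Klb^2/\lambda$. Under Algorithm 1, for every $n$,*
$$\mathbf E\exp(\|W_n\|/\omega)\le9.$$
*If Assumption 2 also holds, then*
$$\mathrm{KL}_n=O_p(1/n^2).$$
*If $\|\psi\|\le K$, we also have the bound $\frac1n\sum_{i<n}\mathbf E\|W_i\|\le3Kld$, which does not depend on the MDP.*

**Theorem 3.** *Let Assumption 1 hold. Put $w=C^+\mathbf E_e[gZ]$, $V=\mathbf E_e(g-v-\langle w,\Psi\rangle)^2$ and $n_0=6Kl\omega/\lambda$. Under Algorithm 1, for every $n$,*
$$|\mathrm{Bias}_n|\le\frac{3\omega\|w\|}{n},\qquad \sqrt{\mathrm{MSE}_n}\le\frac{\sqrt{V(n+n_0)}+3\omega\|w\|}{n}.$$
*Moreover, $\mathrm{MSE}_n=V/n+O(n^{-3/2})$. If $\|\psi\|\le K$, then*
$$V=\min_{x\in\mathbb R^d}\mathrm{Var}_e\big(g-\langle x,\Psi\rangle\big)=\mathrm{Var}_e(g)-\nabla v^\top\Sigma^+\nabla v,\tag{1}$$
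*where $\nabla v=\mathbf E_e[g\Psi]$ is the policy gradient. For unbounded scores, $V$ tends to the right side of (1) as $K\to\infty$.*

**Remark 1.** Theorem 2 contains the tabular rate of Zhong et al. For a tabular softmax policy and a state visited $m$ times, $W_n(s,a)=m(\pi_D(a|s)-\pi_e(a|s))$. Bounding KL by $\chi^2$ gives
$$D_{\rm KL}\big(\pi_D(\cdot|s)\,\|\,\pi_e(\cdot|s)\big)\le\frac{\|W_n\|^2}{m^2\min_a\pi_e(a|s)}=O_p(1/m^2).$$
The order $n^{-2}$ cannot be improved in general. In the example of Section 4, every sampler has $|W_n-W_{n-1}|\ge1/4$.

**Remark 2.** On-policy sampling has MSE $\mathrm{Var}_e(g)/n$, so (1) is a strict gain whenever $\nabla v\neq0$. If the discounted advantage is linear in $\psi$, as it is for tabular policies, only the variance from initial states and transitions remains. This is the on-policy case of the Cramér–Rao bound of Jiang and Li (2016).

## 6 Continuing Tasks

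An episodic reset makes the initial state independent of $u$. In a continuing task, the current state and $u$ both depend on past actions. This section determines the cost of that dependence.

### 6.1 Sampling without Resets

Let $P$ be the state transition kernel under $\pi_e$, and let $\Sigma(s)=\int\psi\psi^\top\,\pi_e(da|s)$.

**Assumption 3.** *For known $K$, $\kappa\ge1$ and an integer $\tau\ge1$, we have $\|\psi\|\le K$,*
$$\sup_{s,s'}\|P^\tau(s,\cdot)-P^\tau(s',\cdot)\|_{\rm TV}\le\tfrac12,\qquad \bar\Sigma:=\int\Sigma(s)\,\mu(ds)\succeq\frac{K^2}{\kappa}I,$$
*where $\mu$ is the stationary distribution of $P$.*

No policy other than $\pi_e$ is required to mix.

> **Algorithm 2 (continuing MOS).** Start with $W=0$. In block $k=1,2,\dots$:
> 1. Set $L_k=\tau\lceil32\kappa+2\log_2k\rceil$, $u=W/(8K\sqrt{L_k}\|W\|)$ and $Z=0$.
> 2. Follow $\pi_e$ for $L_k$ steps.
> 3. For $L_k$ more steps, take a paired step if $\|Z\|\le2K\sqrt{L_k}$, and follow $\pi_e$ otherwise.
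> 4. Add the scores of all $2L_k$ executed actions to $W$.

Step 2 removes almost all dependence between the state and $u$. The stopping rule in Step 3 allows $\|u\|$ to have order $L_k^{-1/2}$ rather than $L_k^{-1}$, which is what yields a single logarithm below.

Let $\bar r(s)=\int r(s,a)\pi_e(da|s)$ and $h=\sum_{t\ge0}(P^t\bar r-v)$. The temporal-difference error is
$$\xi=r(S,A)-v+h(S')-h(S).$$
Write $\mathbf E_\mu$ for expectation over a stationary on-policy transition $(S,A,S')$. On-policy sampling has asymptotic variance $\mathbf E_\mu\xi^2$.

**Theorem 4.** *Under Assumption 3, Algorithm 2 satisfies, for every $n\ge2$,*
$$\mathbf E\|W_n\|^2\le c\,K^2\kappa^2\,\tau(\kappa+\log n),\qquad \big|n\,\mathrm{MSE}_n-V^*\big|\le\frac{c'}{\sqrt{\log n}},$$
*where $V^*=\min_x\mathbf E_\mu(\xi-\langle x,\psi\rangle)^2$. The constant $c$ is absolute, and $c'$ depends only on $\kappa$ and $\tau$. If Assumption 2 also holds, then $\mathrm{KL}_n=O_p(\tau\log n/n^2)$.*

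*Proof.* See Appendix C. ∎

### 6.2 A Matching Lower Bound

Take actions $a\in\{-1,1\}$ and the class $\pi_\theta(a|s)=e^{\theta a}/(2\cosh\theta)$, with $\theta_e=0$ and $\Theta=[-1,1]$. Then $\psi=a$, Assumption 2 holds, and
$$W_t^2/2\le t^2\,\mathrm{KL}_t\le W_t^2.\tag{2}$$
The first inequality follows from $\log\cosh\theta\le\theta^2/2$, and the second from the $\chi^2$ bound.

Let $\mathcal M_\tau$ be the set of finite continuing MDPs in which this policy satisfies the mixing condition of Assumption 3. The rest of that assumption holds with $K=\kappa=1$. A *sampler* is any randomized rule that chooses actions from the observed states, actions and rewards. It may know $n$, $\tau$ and the number of states.

**Theorem 5.** *Let $\tau\ge2$, $j\ge5$ and $n\ge1$ be integers. For every sampler, some MDP in $\mathcal M_\tau$ satisfies*
$$|\mathrm{Bias}_n|\ge\frac{4^{-j}}{16\tau}\qquad\text{or}\qquad\frac1n\sum_{t<n}\Pr\Big(W_t^2\ge\frac{j\tau}{16}\Big)>\frac1{32}.$$
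*In particular, let $\epsilon>0$ and let $n$ be large enough in terms of $\epsilon$ and $\tau$. If $|\mathrm{Bias}_n|\le n^{-\epsilon}$ throughout $\mathcal M_\tau$, then some MDP in $\mathcal M_\tau$ satisfies*
$$\frac1n\sum_{0<t<n}\Pr\Big(\mathrm{KL}_t\ge\frac{\epsilon\,\tau\log_2n}{256\,t^2}\Big)>\frac1{32}.$$

*Proof.* See Appendix D. ∎

**Remark 3.** By Theorem 4 and (2), MOS has $\mathbf E\,\mathrm{KL}_t=O(\tau\log t/t^2)$ for all $t\ge2$, with an absolute constant on $\mathcal M_\tau$. Its bias decays polynomially, uniformly on that class. The two theorems therefore match in both $n$ and $\tau$ for guarantees that hold throughout data collection. The lower bound is minimax: the hard MDP grows with $n$, and the conclusion concerns a constant fraction of times rather than one prescribed time.

## 7 Discussion and Future Work

The tabular rate survives function approximation once the correction is linear at the level of trajectories. Without resets, the environment can remember long stretches of actions. Those stretches must look on-policy, and their fluctuations account for the factor $\tau\log n$.

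Several limitations remain. Apart from the time-averaged bound in Theorem 2, our constants depend on the conditioning of the Fisher matrix. The conclusions about $\mathrm{KL}_n$ need an identifiable class, although those about $W_n$ and the MSE do not. For unbounded scores, we reach the variance (1) only as $K\to\infty$. Algorithm 2 needs upper bounds on $\tau$ and $\kappa$, and we do not claim that its dependence on $\kappa$ is optimal. We have not evaluated MOS experimentally. Adapting to an unknown mixing time and tracking a changing policy are natural next questions.

## 8 Conclusion

We extended the $1/n^2$ guarantee for sampling error from tabular policies to differentiable policy classes in general episodic MDPs, and determined the resulting MSE. The extension requires a sampler other than ROS. In continuing tasks, the optimal rate compatible with accurate Monte Carlo evaluation is $\tau\log n/n^2$.

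## Appendix A. Proof of Proposition 1

The score is $\psi=a-\pi_e(1|s)$, so $1/4\le|\psi|\le3/4$. Condition on the past and on $\theta_i$, and put $x=e^{\theta_i}$. In states $1$ and $-1$, the probability of action $1$ exceeds its target by
$$\frac{3(x-1)}{4(3x+1)}\qquad\text{and}\qquad\frac{3(x-1)}{4(x+3)},$$
respectively. Let $Q=(3x+1)(x+3)$. The conditional means of the score and of $r-v$ are therefore
$$m_i=\frac{3(x^2-1)}{2Q},\qquad e_i=\frac{3(x-1)^2}{4Q}.$$
Since $Q\ge3(x+1)^2$, we have $m_i^2\le e_i$. This extends to $x=\infty$ by continuity. Hence $\sum_{i\le n}\mathbf E m_i^2\le n\,\mathrm{Bias}_n$.

Expanding the square and applying Cauchy–Schwarz gives
$$\mathbf EW_n^2\ge\frac n{16}+2\sum_{i\le n}\mathbf E[W_{i-1}m_i]\ge\frac n{16}-2n\sqrt{U_n\mathrm{Bias}_n}.$$
If $U_n\le n/32$, it follows that $\sqrt{U_n\mathrm{Bias}_n}\ge1/64$.

The second derivative of $\log\pi_\theta$ is at least $-1/4$, so $\mathrm{KL}_n\ge\theta W_n/n-\theta^2/8$ for every $\theta\in\Theta$. Taking $\theta=4W_n/n\in[-3,3]$ gives $\mathrm{KL}_n\ge2W_n^2/n^2$. The two stated hypotheses on $\mathbf E\,\mathrm{KL}_n$ thus imply $U_n=o(\sqrt n)$ and $U_n=O(1)$, respectively. The last two claims follow. ∎

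## Appendix B. Proofs of MOS Properties

The first three lemmas serve both algorithms. Let $\mathcal F_k$ be the history through episode or block $k$. In a continuing task it includes the state at which the next block starts. For a block, as for an episode, $\mathbf P_e$ is the law with exchange probability $1/2$.

**Lemma 1.** *Both algorithms are well defined. Given $\mathcal F_{k-1}$, the law of episode or block $k$, including its discarded actions, has density*
$$1-\langle u,Z\rangle\in[1/2,3/2]$$
*with respect to $\mathbf P_e$.*

*Proof.* At a paired step, $\|Z\pm\delta\|\le2Kl$ in Algorithm 1. In Algorithm 2, $\|Z\pm\delta\|\le2K\sqrt{L_k}+2K\le4K\sqrt{L_k}$. Write $M=1-\langle u,Z\rangle$. In either case both $M\pm\langle u,\delta\rangle$ lie in $[1/2,3/2]$, so the exchange probability lies in $[0,1]$.

A final ordered pair $(a,a')$ with clipped difference $\delta$ arises in two ways. It is drawn in that order and kept, or it is drawn in the opposite order and exchanged. Each way contributes $\frac12(1-\langle u,\delta\rangle/M)$ to its density relative to two independent draws. The density is thus $(M-\langle u,\delta\rangle)/M$, the ratio of the new value of $M$ to the old one.

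Initial states, transitions and unpaired steps have the same conditional laws under both measures. The product of the ratios telescopes from the initial value $M=1$. ∎

The next lemma is an exponential drift bound in the style of Hajek (1982), with a scale that may increase.

**Lemma 2.** *Let $Y_0=0$ and let $Y_k=Y_{k-1}+J_k$ be adapted in $\mathbb R^d$. Let $0<b_1\le b_2\le\cdots$, $\alpha\in(0,1]$ and $G\ge1$ be deterministic. Suppose that*
$$\mathbf E[e^{\|J_k\|/b_k}\mid\mathcal F_{k-1}]\le G,\qquad\langle Y_{k-1},\mathbf E[J_k\mid\mathcal F_{k-1}]\rangle\le-\alpha b_k\|Y_{k-1}\|.$$
*With $\eta=\alpha/(12G)$, we have $\mathbf Ee^{\eta\|Y_k\|/b_k}\le9$ and $\mathbf E\|Y_k\|^2\le9b_k^2/\eta^2$.*

*Proof.* The function $f(x)=\sqrt{1+\|x\|^2}$ is 1-Lipschitz, and its Hessian is at most $I$. Put $x=\eta Y_{k-1}/b_k$, $y=J_k/b_k$ and $z=f(x+\eta y)-f(x)$. Then $|z|\le\eta\|y\|$ and $z\le\eta\langle x,y\rangle/f(x)+\eta^2\|y\|^2/2$. Using $e^z\le1+z+z^2e^{|z|}/2$ and $\eta\le1/2$, we get
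$$e^z\le1+\eta\frac{\langle x,y\rangle}{f(x)}+\eta^2\|y\|^2e^{\|y\|/2}.$$
Since $t^2e^{t/2}\le3e^t$ for $t\ge0$, setting $\rho=\eta\alpha/4=3G\eta^2$ gives
$$\mathbf E[e^z\mid\mathcal F_{k-1}]\le1-4\rho\frac{\|x\|}{f(x)}+\rho.$$
If $\|x\|\ge1$, this is at most $1-\rho$. Otherwise it is at most $1+\rho$, and $e^{f(x)}<4.5$. In both cases,
$$\mathbf E[e^{f(x+\eta y)}\mid\mathcal F_{k-1}]\le(1-\rho)e^{f(x)}+9\rho.$$
Because $b_k$ is nondecreasing and $e^{f(0)}<9$, induction gives $\mathbf E\exp f(\eta Y_k/b_k)\le9$. The claims follow from $f(x)\ge\|x\|$ and $t^2\le e^t$ for $t\ge0$. ∎

**Lemma 3.** *Let Assumption 2 hold, and let $\nu_n$ be the empirical law of the observations. Suppose that $\nu_n(F)\to\nu(F)$ in probability for every $\nu$-integrable $F$ (every bounded $F$, in a continuing task). Then $\mathrm{KL}_n\le\|W_n\|^2/(2c_0n^2)$ with probability tending to one.*

*Proof.* Put
$$\varepsilon_n=\sup_\theta\|(\nu_n-\nu)\nabla^2\Lambda_\theta\|,\qquad F_\rho=\sup_{\|\theta-\theta'\|\le\rho}\|\nabla^2\Lambda_\theta-\nabla^2\Lambda_{\theta'}\|.$$
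The quantity $\varepsilon_n$ is at most the corresponding maximum over a finite $\rho$-net, plus $(\nu_n+\nu)(F_\rho)$. By dominated convergence, $\nu(F_\rho)\to0$ as $\rho\to0$. Hence $\varepsilon_n\to0$ in probability.

Write $x=\theta-\theta_e$. The score has $\nu$-mean zero, so Taylor's formula for $(\nu_n-\nu)\Lambda_\theta$ gives
$$\nu_n(\Lambda_\theta)\le-c_0\|x\|^2+\langle x,W_n\rangle/n+\varepsilon_n\|x\|^2/2.$$
On the event $\varepsilon_n\le c_0$, maximizing over $x$ proves the claim. ∎

The rest of this appendix concerns Algorithm 1 under Assumption 1. A subscript $i$ refers to episode $i$.

**Lemma 4.** *The matrix $C$ is symmetric and positive semidefinite, with the same range as $\Sigma$. For every $n$,*
$$\mathbf Ee^{\|W_n\|/\omega}\le9,\qquad\mathbf E\|W_n\|^2\le9\omega^2,\qquad\Big\|\sum_{i\le n}\mathbf Eu_i\Big\|\le\frac{3\omega}{\lambda}.$$

*Proof.* Under $\mathbf P_e$, the executed and discarded actions at step $t$ are independent draws from $\pi_e(\cdot|S_t)$. Thus the executed score $\psi_t$ and the clipped difference $\delta_t$ are martingale differences. In particular, $\mathbf E_e\Psi=\mathbf E_eZ=0$.

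Write $\delta_t=\chi_t\Delta_t$ with $0<\chi_t\le1$. Orthogonality of martingale differences and symmetry between the two actions give
$$C=\sum_t\mathbf E_e[\psi_t\delta_t^\top]=\frac12\sum_t\mathbf E_e[\chi_t\Delta_t\Delta_t^\top],\qquad\Sigma=\frac12\sum_t\mathbf E_e[\Delta_t\Delta_t^\top].$$
This proves the first claim. The common range $\mathcal V$ contains $\Psi$ and $Z$ almost surely. By Lemma 1, it also contains every $W_i$ and $u_i$.

Lemma 1 further gives
$$\mathbf E[\Psi_i\mid\mathcal F_{i-1}]=-Cu_i,\qquad\mathbf E[e^{\|\Psi_i\|/b}\mid\mathcal F_{i-1}]\le3.\tag{3}$$
We have $\langle W_{i-1},Cu_i\rangle\ge\lambda\|W_{i-1}\|/(4Kl)$. Apply Lemma 2 with $b_k=b$, $G=3$ and $\alpha=\lambda/(4Klb)$. Here $\alpha\le1$, because $\lambda\le\mathbf E_e[\|\Psi\|\|Z\|]\le2Klb\log2$. Since $b/\eta=\omega$, we obtain the two moment bounds.

Summing (3) and using $u_i\in\mathcal V$ gives $\sum_{i\le n}\mathbf Eu_i=-C^+\mathbf EW_n$. This proves the last bound. ∎

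**Lemma 5.** *For bounded $F$, define $w_F=C^+\mathbf E_e[FZ]$, $R=F-\nu(F)-\langle w_F,\Psi\rangle$ and $V_F=\mathbf E_eR^2$. The $R_i$ are martingale differences, and*
$$\sum_{i\le n}\big(F(H_i)-\nu(F)\big)=\sum_{i\le n}R_i+\langle w_F,W_n\rangle,\qquad\Big|\mathbf E\Big(\sum_{i\le n}R_i\Big)^2-nV_F\Big|\le n_0V_F.$$

*Proof.* The identity holds by definition. Since $\mathbf E_e[FZ]\in\mathcal V$, we have $\mathbf E_e[RZ]=\mathbf E_e[FZ]-Cw_F=0$. Also $\mathbf E_eR=0$. Lemma 1 now gives
$$\mathbf E[R_i\mid\mathcal F_{i-1}]=0,\qquad\mathbf E[R_i^2\mid\mathcal F_{i-1}]=V_F-\langle u_i,\mathbf E_e[R^2Z]\rangle.$$
Take expectations and sum the second equation. Then use $\|\mathbf E_e[R^2Z]\|\le2KlV_F$ and the last bound of Lemma 4. ∎

**Proof of Theorem 1.** For bounded $F$, Lemmas 4 and 5 give convergence in $L^2$. For integrable $F$ and bounded $F'$, Lemma 1 gives $\mathbf E|F(H_i)-F'(H_i)|\le\frac32\nu(|F-F'|)$. Approximating $F$ in $L^1(\nu)$ finishes the proof. ∎

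**Proof of Theorem 2.** The exponential bound is in Lemma 4. With Theorem 1 and Lemma 3, it gives $\mathrm{KL}_n=O_p(n^{-2})$.

If $\|\psi\|\le K$, no clipping occurs and $C=\Sigma$. Let $\Phi_i=W_i^\top\Sigma^+W_i$. By (3) and Lemma 1,
$$\mathbf E[\Phi_i-\Phi_{i-1}\mid\mathcal F_{i-1}]\le-2\langle W_{i-1},u_i\rangle+\tfrac32\mathbf E_e[\Psi^\top\Sigma^+\Psi]\le-\frac{\|W_{i-1}\|}{2Kl}+\frac{3d}2.$$
Take expectations, sum over $i\le n$, and use $\Phi_n\ge0=\Phi_0$. ∎

**Proof of Theorem 3.** Apply Lemma 5 with $F=g$. The term $\langle w,W_n\rangle$ has $L^2$ norm at most $3\omega\|w\|$. Taking means gives the bias bound. The triangle inequality in $L^2$, used in both directions, gives the two MSE statements.

Given the executed trajectory $H$, the discarded scores have mean zero under $\mathbf P_e$. Hence $\mathbf E_e[\sum_t\Delta_t\mid H]=\Psi$. Without clipping, this gives $w=\Sigma^+\mathbf E_e[g\Psi]$, the least-squares coefficient, which proves (1).

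In general, $Z\to\sum_t\Delta_t$ in $L^2(\mathbf P_e)$ as $K\to\infty$. Thus $C\to\Sigma$ on their fixed common range, and $w\to\Sigma^+\nabla v$. The limit of $V$ follows. ∎

## Appendix C. Proof of Theorem 4

Rescaling $\psi$ and $K$ together does not change the sampler, so take $K=1$. No clipping occurs. Constants in $O(\cdot)$ depend only on $\kappa$ and $\tau$.

For every bounded $f$, the mixing condition gives
$$\|P^tf-\mu(f)\|_\infty\le2\|f\|_\infty2^{-\lfloor t/\tau\rfloor}.\tag{4}$$

**Lemma 6.** *Let $(S_t)$ be Markov with kernel $P$ relative to some filtration, and let $N\le L$ be a stopping time, where $L\ge1$. For bounded $f$, put $T=\sum_{t<N}(f(S_t)-\mu(f))$. From every initial state,*
$$\|\mathbf ET\|\le8\tau\|f\|_\infty,\qquad(\mathbf E\|T\|^2)^{1/2}\le12\tau\sqrt L\,\|f\|_\infty.$$
*Both bounds hold for scalar or vector $f$. The first also holds for matrices.*

*Proof.* By (4), $\hat f=\sum_{t\ge0}(P^tf-\mu(f))$ satisfies $\|\hat f\|_\infty\le4\tau\|f\|_\infty$ and $\hat f-P\hat f=f-\mu(f)$. Therefore
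$$T=\hat f(S_0)-\hat f(S_N)+\sum_{t<N}\big(\hat f(S_{t+1})-P\hat f(S_t)\big).$$
The last sum is a stopped martingale, so it has mean zero. In the scalar and vector cases its second moment is at most $L\|\hat f\|_\infty^2$. ∎

**Step 1: One block under the reference law.** Consider a block with half-length $L$ and local times $0,\dots,2L-1$. Write $\mathbf E_s$ for expectation under $\mathbf P_e$ from initial state $s$. Let $\mathcal G_t$ contain the history up to $S_t$, including earlier discarded actions. The paired steps occur at times $\mathcal I=\{L,\dots,L+N-1\}$ for some $N\le L$, and $\{t\in\mathcal I\}\in\mathcal G_t$.

At a paired step, $\mathbf E_s[\|\delta_t\|^2\mid\mathcal G_t]=2\operatorname{tr}\Sigma(S_t)\le2$. Thus $\mathbf E_s\|Z\|^2\le2L$. On $\{N<L\}$ we have $\|Z\|^2>4L$, so Markov's inequality gives $\mathbf E_sN\ge L/2$.

Define $\Gamma_Lf(s)=\mathbf E_s\sum_{t\in\mathcal I}f(S_t)$. Lemma 6, applied from time $L$, gives
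$$\|\Gamma_Lf(s)-\mu(f)\,\mathbf E_sN\|\le8\tau\|f\|_\infty.\tag{5}$$
Since $Z=0$ at time $L$, we can write $\Gamma_Lf=P^L\tilde f$ with $\|\tilde f\|_\infty\le L\|f\|_\infty$. By (4),
$$\|\Gamma_Lf(s)-\mu(\Gamma_Lf)\|\le2L\|f\|_\infty2^{-L/\tau}.\tag{6}$$

Orthogonality of martingale differences gives $C_L(s):=\mathbf E_s[\Psi Z^\top]=\Gamma_L\Sigma(s)$, where $\Psi$ is the sum of the block's scores. By (5) and $L\ge32\kappa\tau$,
$$C_L(s)\succeq\Big(\frac L{2\kappa}-8\tau\Big)I\succeq\frac L{4\kappa}I.\tag{7}$$

**Step 2: Sampling error.** Let $T_k=\sum_{j\le k}2L_j$ and $Y_k=W_{T_k}$. If block $k$ starts at $s$, Lemma 1 gives $\mathbf E[\Psi_k\mid\mathcal F_{k-1}]=-C_{L_k}(s)u_k$. By (7),
$$\langle Y_{k-1},\mathbf E[\Psi_k\mid\mathcal F_{k-1}]\rangle\le-\frac{\sqrt{L_k}}{32\kappa}\|Y_{k-1}\|.$$

We use the following case of Pinelis (1994, Theorem 3.5). If a Euclidean martingale starts at zero and has $m$ increments of norm at most one, its maximal norm exceeds $x\sqrt m$ with probability at most $2e^{-x^2/2}$.

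Let $\Psi_k^*$ be the largest norm of a partial sum of scores in block $k$. Applying this inequality under $\mathbf P_e$, and then Lemma 1, gives
$$\mathbf E[e^{\Psi_k^*/\sqrt{2L_k}}\mid\mathcal F_{k-1}]\le\tfrac32\big(1+2\sqrt{2\pi e}\big)<15.$$
Lemma 2 therefore applies with $b_k=\sqrt{2L_k}$, $G=15$ and $\alpha=1/(32\sqrt2\kappa)$. It bounds $\mathbf E\|Y_k\|^2$ by an absolute constant times $\kappa^2L_k$.

If $T_{k-1}<n\le T_k$, then $\|W_n\|\le\|Y_{k-1}\|+\Psi_k^*$, where $\mathbf E(\Psi_k^*)^2\le30L_k$. Also $k\le n$, so $L_k\le\tau(33\kappa+2\log_2n)$. This proves the bound on $\mathbf E\|W_n\|^2$.

**Step 3: A residual with negligible drift.** We have $\|h\|_\infty\le4\tau$ and $h-Ph=\bar r-v$. Under $\mathbf P_e$, the errors $\xi_t$ are therefore martingale differences bounded by $O(1)$. Let $\beta(s)$ be the on-policy mean of $\xi\psi$ given $S=s$. The minimum defining $V^*$ is attained at $w^*=\bar\Sigma^{-1}\mu(\beta)=O(1)$.

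The discarded action is conditionally independent of the executed transition. At a paired step we therefore have $\mathbf E_s[\xi_t\delta_t\mid\mathcal G_t]=\beta(S_t)$, and so
$$B_L(s):=\mathbf E_s\Big[Z\sum_{t<2L}\xi_t\Big]=\Gamma_L\beta(s).$$
Define $w_L=\mu(C_L)^{-1}\mu(B_L)$. By (5), $\mu(B_L)-\mu(C_L)w^*=O(1)$. By (7), it follows that
$$w_L-w^*=O(1/L).\tag{8}$$

Put $\zeta_t=\xi_t-\langle w_L,\psi_t\rangle$ and $R=\sum_{t<2L}\zeta_t$. Then $\mathbf E_sR=0$. The function $\mathbf E_s[RZ]=B_L(s)-C_L(s)w_L$ has $\mu$-mean zero, so it is $O(L2^{-L/\tau})$ by (6). Since $2^{-L_k/\tau}\le k^{-2}$, Lemma 1 gives, for the residual of block $k$,
$$\mathbf E[R_k\mid\mathcal F_{k-1}]=O(\sqrt{L_k}\,k^{-2}).\tag{9}$$
These deterministic bounds sum to $O(1)$.

**Step 4: Variance of the residual.** Lemma 6 and (8) give
$$\mathbf E_sR^2=\sum_{t<2L}\mathbf E_s\zeta_t^2=2LV^*+O(1).$$
Let $X=\langle u,Z\rangle$, so that $|X|\le1/2$ and $\mathbf E_sX=0$. We claim that $\mathbf E_s[XR^2]=O(\sqrt L)$. With $R_{<t}=\sum_{j<t}\zeta_j$, write
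$$R^2=\sum_t\zeta_t^2+2\sum_tR_{<t}\zeta_t.$$

For the first sum, $\sum_t\zeta_t^2-2L\,\mathbf E_\mu\zeta^2$ has $L^2$ norm $O(\sqrt L)$. To see this, split it into a martingale with bounded increments $\zeta_t^2-\mathbf E_s[\zeta_t^2\mid S_t]$ and a centered sum covered by Lemma 6. Because $X$ is bounded and centered, $\mathbf E_s[X\sum_t\zeta_t^2]=O(\sqrt L)$.

For the second sum, let $\beta_L(s)=\beta(s)-\Sigma(s)w_L$. This is the conditional mean of $\zeta_t\delta_t$ at a paired step. Orthogonality of martingale differences, followed by $\mathbf E_s[R\mid\mathcal G_t]=R_{<t}$, gives
$$\mathbf E_s\Big[X\sum_tR_{<t}\zeta_t\Big]=\mathbf E_s\sum_{t\in\mathcal I}R_{<t}\langle u,\beta_L(S_t)\rangle=\mathbf E_s\Big[R\,\Big\langle u,\sum_{t\in\mathcal I}\beta_L(S_t)\Big\rangle\Big].$$
By (8), $\mu(\beta_L)=\bar\Sigma(w^*-w_L)=O(1/L)$. Lemma 6 then bounds the $L^2$ norm of the last sum by $O(\sqrt L)$. We also have $\mathbf E_sR^2=O(L)$ and $\|u\|\le1/(8\sqrt L)$. Cauchy–Schwarz proves the claim.

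By Lemma 1, we conclude that
$$\mathbf E[R_k^2\mid\mathcal F_{k-1}]=2L_kV^*+O(\sqrt{L_k}).\tag{10}$$

**Step 5: Summing the blocks.** Let $m$ be the number of blocks completed by time $n$. Since $L_k\ge2\log_2k$, we have $m=O(n/\log n)$. Also $n-T_m=O(\log n)$. The terms involving $h$ in $\sum_t\xi_t$ telescope, so
$$n(\mathrm{MC}_n-v)=\sum_{k\le m}R_k+\sum_{k\le m}\langle w_{L_k},Y_k-Y_{k-1}\rangle+O(\log n).$$

For $m\ge1$, summation by parts turns the second sum into
$$\langle w_{L_m},Y_m\rangle-\sum_{k<m}\langle w_{L_{k+1}}-w_{L_k},Y_k\rangle.$$
The length $L_k$ changes only $O(\log n)$ times, and $w_L=O(1)$. By Step 2, this expression has $L^2$ norm $O(\log^{3/2}n)$.

By (9), the first sum differs by $O(1)$ from a martingale. By (9) and (10), that martingale has second moment
$$T_mV^*+O\Big(\sum_{k\le m}\sqrt{L_k}\Big)=T_mV^*+O(\sqrt{mn})=nV^*+O\Big(\frac n{\sqrt{\log n}}\Big).$$
Expanding the square and using Cauchy–Schwarz gives $n\,\mathrm{MSE}_n=V^*+O(1/\sqrt{\log n})$.

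The sampler ignores rewards, so this argument applies to every bounded function of $(s,a)$ in place of $r$. The hypothesis of Lemma 3 therefore holds, and the bound on $\mathrm{KL}_n$ follows from Step 2. ∎

## Appendix D. Proof of Theorem 5

We build an environment that tests, at hidden times, whether $L=j\tau$ consecutive actions fluctuate as independent signs do. Put $p=1/\tau$ and $q=p(1-p)^L$. Since $\tau\ge2$ and $j\ge5$,
$$q\ge4^{-j}/\tau,\qquad Lq\le je^{-j}<0.034.\tag{11}$$

**The MDPs.** The latent space $\mathcal X$ consists of all sign strings of length at most $L$, together with an idle symbol $\bot$. Start at $X_0=\bot$. Let $c_0,c_1,\dots$ be independent Bernoulli$(p)$ coins. The latent state moves as follows.

- If $c_t=1$, then $X_{t+1}$ is the empty string.
- If $c_t=0$ and $X_t$ is a string of length less than $L$, then $A_t$ is appended to it.
- Otherwise, $X_{t+1}=\bot$.

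The reward $r_t$ is $1$ if $X_t$ has length $L$ and its sum has absolute value at least $\sqrt L/2$. Otherwise it is $0$.

Choose an integer $M$ with $\varepsilon:=n^2/M\le q/200$. Let $\Pi$ be a bijection from $\mathcal X\times\{1,\dots,M\}$ to a fixed set of labels. The observed state is $S_t=\Pi(X_t,U_t)$, where the $U_t$ are independent and uniform on $\{1,\dots,M\}$.

Each $\Pi$ defines a finite MDP. Two on-policy copies driven by the same coins, actions and $U_t$ agree after the first reset. Since $(1-p)^\tau<1/2$, the MDP lies in $\mathcal M_\tau$.

For $t>L$, define
$$E_t=\{c_{t-L-1}=1,\ c_{t-L}=\dots=c_{t-1}=0\},$$
an event of probability $q$. Recall that $W_t=\sum_{i<t}A_i$. We have $r_t=0$ for $t\le L$, and otherwise
$$r_t=\mathbf 1_{E_t}\,\mathbf 1\{|W_t-W_{t-L}|\ge\sqrt L/2\}.\tag{12}$$
A sum of $L$ independent signs has second moment $L$ and fourth moment at most $3L^2$. By the Paley–Zygmund inequality, its square is at least $L/4$ with probability at least $3/16$. Thus $v\ge3q/16$ for every $\Pi$.

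**The labels hide the coins.** Draw $\Pi$ uniformly at random. With probability at least $1-\varepsilon$, the indices $U_0,\dots,U_{n-1}$ are distinct. Condition on such indices, on the coins, and on the sampler's random seed. Each step then evaluates $\Pi$ at a new point, so each new label is uniform among the unused ones.

The first $n$ steps are therefore within total variation distance $\varepsilon$ of an *ideal experiment*. In that experiment the labels are drawn without replacement, independently of the coins and the seed. The latent states and rewards evolve as above.

**The rewards reveal too little.** Work in the ideal experiment and fix $t$ with $L<t<n$. Run a second copy of the sampler with the same seed and labels. Give it the true rewards through $r_{t-L-1}$ and zeros afterwards. Let $B_t$ be the event that its actions at times $t-L,\dots,t-1$ have a sum of absolute value at least $\sqrt L/2$.

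The event $B_t$ depends only on the seed, the labels and $c_0,\dots,c_{t-L-2}$. It is therefore independent of $E_t$. On $E_t$, the true rewards $r_{t-L},\dots,r_{t-1}$ vanish, so the two copies take the same actions through time $t-1$. By (12),
$$\mathbf Er_t=q\Pr(B_t).$$

The copies can differ during this window only if one of those $L$ rewards is nonzero. By (12), this has probability at most $Lq$. Hence
$$\mathbf Er_t\le q\Big(\Pr\big(|W_t-W_{t-L}|\ge\sqrt L/2\big)+Lq\Big).$$
Let $\bar p=\frac1n\sum_{t<n}\Pr(|W_t|\ge\sqrt L/4)$. A union bound over the two endpoints gives, in the ideal experiment,
$$\mathbf E[\mathrm{MC}_n]\le q(2\bar p+Lq).\tag{13}$$

**The dichotomy.** Suppose that the second alternative of the theorem fails for every $\Pi$. Then $\bar p\le1/32+\varepsilon$ in the ideal experiment. By (11) and (13), the real experiment, averaged over $\Pi$, satisfies
$$\mathbf E[\mathrm{MC}_n]\le q\big(\tfrac1{16}+0.034\big)+3\varepsilon<\frac q8.$$
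Since $v\ge3q/16$, some $\Pi$ has $|\mathrm{Bias}_n|\ge q/16\ge4^{-j}/(16\tau)$. This proves the first statement.

For the second, take $j=\lfloor\frac\epsilon4\log_2n\rfloor$. Let $n$ be large enough that $j\ge5$ and $n^{\epsilon/2}>16\tau$. Then $4^{-j}/(16\tau)>n^{-\epsilon}$, which excludes the first alternative. The claim follows from $j\ge\frac\epsilon8\log_2n$ and (2). ∎
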